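# THE VALUE OF PRIOR INFORMATION IN PROXIMAL DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive networks add regularizers to their costs in order to exploit prior information. We determine, for every prior, how far this can lower the steady-state mean-square deviation (MSD) of proximal diffusion with step-size $\mu$. The convex regularizers are chosen optimally and may depend on $\mu$. Up to constant factors and an $O(\mu^2)$ term, the best reduction equals the best gain of a single proximal denoising step at noise variance $\mu$.

We then prove two sharp results. First, a constant fraction of the MSD can be removed if and only if the prior gives positive mass to the graph of a difference of two convex functions. A non-differentiable regularizer with weight of order $\sqrt\mu$ then does so. Second, for mean-square-error networks and priors of finite Fisher information, the best reduction has order $\mu^2$, and we find its exact constant. With white regressors and a log-concave prior, the optimal regularizer is the negative log-prior at one half of its maximum-a-posteriori weight. If the minimizer is only known to lie in a convex body, the constant is given by the first Dirichlet eigenvalue of the body.

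***Index Terms*:** Diffusion strategy, proximal operator, optimal regularization, steady-state performance, Fisher information.

## 1. INTRODUCTION AND RELATED WORK

Let $N$ agents communicate through a left-stochastic primitive matrix $A=[a_{\ell k}]$ with Perron vector $p$, so that $Ap=p$, $p_k>0$ and $\sum_kp_k=1$. Agent $k$ observes stochastic gradients of a risk $J_k$ on $\mathbb R^M$, and the network seeks

$$\theta=\arg\min_w\sum_{k=1}^Np_kJ_k(w).\tag{1}$$

The Adapt-then-Combine diffusion strategy is

$$\psi_{k,i}=w_{k,i-1}-\mu\widehat{\nabla J}_k(w_{k,i-1}),\qquad w_{k,i}=\sum_\ell a_{\ell k}\psi_{\ell,i}.\tag{2}$$

Its steady-state MSD is $\frac\mu2\mathrm{Tr}(H^{-1}\Sigma)+o(\mu)$, where $H=\sum_kp_k\nabla^2J_k(\theta)$ and $\Sigma$ is the covariance of the $p$-weighted gradient noise at $\theta$ [2].

### 1.1. The Gain from Regularization

Vlaski and Sayed [1] encode prior information about $\theta$ through convex regularizers $\delta\mu^\nu R_k^{\rm org}$ with bounded subgradients, which they handle by a proximal step. They show that the MSD remains $O(\mu)$ when $\nu\ge1/2$, so regularization does not damage the order of the error. The purpose of regularizing, however, is to lower the error. We ask which priors allow this, how large the reduction can be, and which regularizer and exponent $\nu$ achieve it.

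Earlier answers concern a prescribed penalty. Conditions under which regularized LMS and sparse diffusion LMS improve on their unregularized versions appear in [3, 4]. The MSD of $\ell_0$- and $\ell_1$-penalized LMS is computed and tuned in [5], under the approximation that the iterates are Gaussian. General convex regularizers are treated in [6, 7], where the error is measured against the regularized problem. Steady-state limit theorems cover a fixed, possibly non-differentiable, mean operator [8].

These works do not optimize over the regularizer. To do so, we must estimate a difference of two MSDs, which can be far smaller than either one, uniformly over regularizers that change with $\mu$.

## 2. PROXIMAL DIFFUSION AND ITS GAIN

The strategy of [1] replaces the second half of (2) by

$$\phi_{k,i}=\mathrm{prox}_{\mu R_k}(\psi_{k,i}),\qquad w_{k,i}=\sum_\ell a_{\ell k}\phi_{\ell,i}.\tag{3}$$

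Fix $\eta>0$. We call $R=\{R_k\}$ *admissible* if $R_k=R_0+L_k$, where $R_0$ is any closed proper convex function and each $L_k$ is convex and $\eta$-Lipschitz. These functions may depend on $\mu$ and on the prior, but not on $\theta$. For suitable $\eta$, the class contains the regularizers of [1] for all $\nu\ge0$. It also contains every common regularizer or constraint.

Define

$$\mathrm{MSD}_R(\theta)=\lim_{i\to\infty}\sum_kp_k\,\mathbb E|w_{k,i}-\theta|^2,\qquad G_R(\theta)=\mathrm{MSD}_0(\theta)-\mathrm{MSD}_R(\theta),\tag{4}$$

where $\mathrm{MSD}_0$ refers to (2). As in [1], the two strategies are compared at the same step-size. The value of a prior distribution $\pi$, or of a prior set $\mathcal K$, is

$$G^\star(\pi)=\sup_R\int G_R\,d\pi,\qquad G^\star(\mathcal K)=\sup_R\inf_{\theta\in\mathcal K}G_R(\theta),$$

with the suprema taken over admissible $R$.

Our benchmark involves no network and no recursion. Put $r=\sqrt\mu$, and let $\mathcal F$ be the set of convex functions with 1-Lipschitz gradient. By Moreau's theorem [9], the maps $I-\nabla f$ with $f\in\mathcal F$ are exactly the proximal maps. Applying one of them to $\theta+rz$, with $z\sim\mathcal N(0,I)$, lowers the mean-square error by

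$$D_f(\theta)=2\,\mathbb E[rz\cdot\nabla f(\theta+rz)]-\mathbb E|\nabla f(\theta+rz)|^2.\tag{5}$$

Several of our conclusions have counterparts in one-shot estimation. The small-noise risk of a fixed proximal denoiser is expressed through the subdifferential in [10], and limits of convex penalties are found in [11]. Small-noise denoising is linked to score matching in [12], and scalar score matching under a convexity constraint is developed in [13]. Fisher information and Dirichlet eigenvalues govern second-order Bayes and minimax estimation of a normal mean [14–16]. The class of measures in Theorem 2(b) also arises in optimal transport [17]. None of these works concerns recursion (3).

We establish the following.

- In Section 4.1, we show that the achievable functions $G_R(\cdot)$ and $D_f(\cdot)$ dominate each other, up to constants and an $O(\mu^2)$ term, simultaneously for all $\theta$.
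- In Section 4.2, we characterize the priors for which $G^\star(\pi)$ has order $\mu$.
- In Section 4.3, we compute $\lim G^\star(\pi)/\mu^2$ for mean-square-error networks and priors of finite Fisher information. Section 5 makes the optimal regularizers explicit.

Each $\theta\in\mathbb R^M$ indexes, measurably, a collection of risks and noises satisfying (1). The following conditions hold uniformly in $\theta$. They require more smoothness and more moments than those of [1].

**Assumption 1 (Smooth Risks).** *The Hessians are Lipschitz and satisfy $0<\lambda I\le\nabla^2J_k\le\Lambda I$. The vectors $\nabla J_k(\theta)$ are bounded.*

**Assumption 2 (Gradient Noise).** *The random fields $s_{k,i}=\widehat{\nabla J}_k-\nabla J_k$ have zero mean, and the collections $s_i=\{s_{k,i}\}_k$ are i.i.d. over $i$. Writing $\|\cdot\|_m$ for the $L^m$ norm, for every $m$,*

$$\|s_{k,i}(\theta)\|_m\le C_m,\qquad\|s_{k,i}(w)-s_{k,i}(w')\|_m\le C_m|w-w'|.$$

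*The matrix $\Sigma=\mathrm{Cov}\big(\sum_kp_ks_{k,i}(\theta)\big)$ is uniformly positive definite.*

An *MSE network* is the special case $J_k(w)=\mathbb E(d_k-u_kw)^2$ with $d_k=u_k\theta+v_k$ and instantaneous gradients. The noises $v_k$ have zero mean and are independent of all regressors, and the law of $(u,v)$ does not depend on $\theta$. We set $\tau=\mu^{3/2}$ for MSE networks and $\tau=\mu$ otherwise.

Throughout, $\mu$ is sufficiently small. Up to the end of Section 4.1, this threshold and the positive constants $c,C$ depend only on $A$, $M$, $\eta$, the assumptions, and any moment order involved. Afterwards they may also depend on the prior.

## 3. OPERATOR REPRESENTATION OF THE GAIN

We equip block vectors with $\langle x,y\rangle=\sum_kp_k\,x_k\cdot y_k$. Norms $|\cdot|$ and adjoints refer to this product. We identify $a\in\mathbb R^M$ with $\mathrm{col}\{a,\dots,a\}$. Then $Px=\bar x=\sum_kp_kx_k$ is an orthogonal projection, and we write $x^\perp=x-\bar x$.

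**Definition 1. (Combination Operator)** Let $\mathcal A=A^{\mathsf T}\otimes I_M$. Jensen's inequality gives $|\mathcal A|\le1$. Moreover, $\mathcal AP=P\mathcal A=P$, and $|\mathcal A^j(I-P)|$ decays geometrically. □

**Definition 2. (Regularization Force)** Let $\rho_k(w)=\min_u\{R_k(u)+|u-w|^2/2\mu\}$. This function is convex with a $1/\mu$-Lipschitz gradient. Put $g_{k,i}=\nabla\rho_k(\psi_{k,i})$. Then $\phi_{k,i}=\psi_{k,i}-\mu g_{k,i}$ and $g_{k,i}\in\partial R_k(\phi_{k,i})$. □

With $\nabla\mathcal J(w)=\mathrm{col}\{\nabla J_k(w_k)\}$, the recursion becomes

$$\psi_i=w_{i-1}-\mu\nabla\mathcal J(w_{i-1})-\mu s_i(w_{i-1}),\qquad w_i=\mathcal A(\psi_i-\mu g_i).\tag{6}$$

As in [1], the noiseless map is a contraction, here with factor $1-\mu\lambda$. We mark its fixed-point quantities by the subscript $\infty$ and put $b=|w_\infty-\theta|$.

The noisy map contracts in $L^2$ with factor $1-\mu\lambda/2$. Starting in the remote past therefore gives a stationary solution that attracts all others, and we work with this solution. A superscript $0$ denotes the unregularized recursion driven by the same noise fields.

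**Definition 3. (Response Operators)** With $\mathcal H=\mathrm{diag}\{\nabla^2J_k(\theta)\}$ and $\mathcal B=\mathcal A(I-\mu\mathcal H)$, let

$$Z=\mu(I-\mathcal B)^{-1}\mathcal A,\qquad W=\mu\sum_{j\ge0}(\mathcal B^*)^j\mathcal B^j.$$

Both have norm at most $1/\lambda$, and $W-\mathcal B^*W\mathcal B=\mu I$. □

**Lemma 1.** *We have $Z=H^{-1}P+O(\mu)$ and $W=\frac12H^{-1}P+O(\mu)$.*

*Proof.* The bounded operator $Z'=\mu(I-\mathcal B)^{-1}$ satisfies $(I-\mathcal A)Z'=\mu(I-\mathcal{AH}Z')$. Hence $(I-P)Z'=O(\mu)$ and $P\mathcal HZ'=P$, which gives the first claim.

Next, $W=\mathcal A^*W\mathcal A+O(\mu)$. Multiplying on the right by $I-P$ and iterating gives $W(I-P)=O(\mu)$. Thus $W=W_c+O(\mu)$ with $W_c=PWP$. Compressing $W-\mathcal B^*W\mathcal B=\mu I$ to the range of $P$ gives $W_cH+HW_c=I+O(\mu)$, and the second claim follows. □

The same proof applies to mean-value Hessians. Since $P\nabla\mathcal J(\theta)=0$, it yields the known bound $|w^0_\infty-\theta|\le C\mu$.

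**Lemma 2 (Moments and Dissipation).** *For every $m$,*

$$\|w_i-w_\infty\|_m+\|\psi_i-\psi_\infty\|_m\le Cr(1+b).\tag{7}$$

*Let $S=1+(|\psi_i-\psi_\infty|+|\psi_i^0-\psi_\infty^0|)/r$. If $b\le1$, then*

$$\mathbb ES^m\le C,\qquad\mathbb E\big[S^m\langle\psi_i-\psi_\infty,\,g_i-g_\infty\rangle\big]\le C\mu.\tag{8}$$

*Proof.* Stack the two recursions as $d_i=(w_i-w_\infty,\,w_i^0-w^0_\infty)$ and $a_i=(\psi_i-\psi_\infty,\,\psi^0_i-\psi^0_\infty)$. Given the past, the mean of $a_i$ has norm at most $(1-\mu\lambda)|d_{i-1}|$, and its centered part has $L^{2m}$ norm at most $C\mu(1+b+|d_{i-1}|)$. A second-order expansion of $|\cdot|^{2m}$ and Young's inequality give

$$\mathbb E|a_i|^{2m}\le(1-\mu\lambda)\mathbb E|d_{i-1}|^{2m}+C\mu^{m+1}(1+b)^{2m}.$$

Let $\delta_i=\langle\psi_i-\psi_\infty,g_i-g_\infty\rangle$. Co-coercivity gives $\delta_i\ge\mu|g_i-g_\infty|^2$. Hence $|d_i|^2\le|a_i|^2-\mu\delta_i$, and so

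$$|d_i|^{2m}\le|a_i|^{2m}-\mu|a_i|^{2m-2}\delta_i.$$

The stationary moments are finite by Fatou's lemma. Stationarity now gives

$$\lambda\,\mathbb E|d_i|^{2m}+\mathbb E|a_i|^{2m-2}\delta_i\le C\mu^m(1+b)^{2m},$$

which implies all the claims. □

Introduce

$$x_i=w_i^0-\mathbb Ew_i^0,\qquad\xi=\psi_i^0-\theta,\qquad\zeta=2\mathcal A^*Wx_i.$$

These do not depend on $R$, they have $L^m$ norms $O(r)$, and $\mathbb E\zeta=0$. Let $\Gamma$ solve $H\Gamma+\Gamma H=\Sigma$. The symmetric part of $\Gamma H^{-1}$ is

$$\Omega=\tfrac12H^{-1}\Sigma H^{-1}\ge cI.$$

**Lemma 3.** *We have $|\mathbb Ew_i^0-\theta|\le C\mu$ and*

$$\|\xi-\bar x_i\|_2+\|\zeta-H^{-1}\bar x_i\|_2\le C\mu,\qquad\mathbb E\bar x_i\bar x_i^{\mathsf T}=\mu\Gamma+O(\mu^{3/2}).\tag{9}$$

*Moreover, $\bar x_i/r$ converges in law to $\mathcal N(0,\Gamma)$ as $\mu\to0$.*

*Proof.* The remainder $e_i=\nabla\mathcal J(w_i^0)-\nabla\mathcal J(\theta)-\mathcal H(w_i^0-\theta)$ has $\|e_i\|_2\le C\mu$ by (7). Therefore $\mathbb Ew_i^0-\theta=-Z(\nabla\mathcal J(\theta)+\mathbb Ee_i)=O(\mu)$, and

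$$x_i=\mathcal Bx_{i-1}-\mu\mathcal A\big(s_i(w^0_{i-1})+e_{i-1}-\mathbb Ee_{i-1}\big).\tag{10}$$

In particular $x_i=\mathcal Ax_{i-1}+O_{L^2}(\mu)$. This gives $\|x_i^\perp\|_2\le C\mu$ and, with Lemma 1, the first part of (9).

Now apply $P$ to (10). The terms $s_i(w^0_{i-1})-s_i(\theta)$ are martingale differences of size $O(r)$, so

$$\bar x_i=-\mu\sum_{j\ge0}(I-\mu H)^j\bar s_{i-j}(\theta)+O_{L^2}(\mu).$$

The summands are independent. Summing their covariances and applying Lyapunov's central limit theorem completes the proof. □

Let $y_i=w_i-w_i^0$ and $Y=\|y_i\|_2$. The error terms in the next identity vanish with $Y$, which allows it to resolve small gains.

**Lemma 4 (Gain Identity).** *For every admissible $R$,*

$$G_R(\theta)=\mathbb E\langle\zeta,g_i\rangle-Y^2+O(rY^2+\tau Y).\tag{11}$$

*In addition,*

$$b\le2Y+Cr,\qquad|\mathbb E\bar g_i|\le\Lambda Y,\qquad\|\psi_i-\psi_i^0\|_2\le Y\le C\|g_i\|_2.\tag{12}$$

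*Proof.* The first bound in (12) follows from (7). For the second, subtract the two versions of (6), apply $P$ and take expectations. The third follows from $\|\psi_i-\psi^0_i\|_2\le(1-\mu\lambda/2)Y$ and $Y\le\|\psi_i-\psi_i^0\|_2+\mu\|g_i\|_2$.

Expanding (4) gives

$$G_R=-2\mathbb E\langle x_i,y_i\rangle-Y^2-2\langle\mathbb Ew_i^0-\theta,\mathbb Ey_i\rangle.$$

The last term is $O(\mu Y)$, and it is zero for MSE networks. Furthermore,

$$y_i+\mu\mathcal Ag_i=\mathcal By_{i-1}-\mu\mathcal A\big(s_i(w_{i-1})-s_i(w^0_{i-1})+e'_{i-1}\big),\tag{13}$$

where $|e_i'|\le C|y_i|\min\{1,|w_i^0-\theta|+|y_i|\}$.

Take the expected $W$-weighted inner product of (10) and (13). By stationarity and $W-\mathcal B^*W\mathcal B=\mu I$,

$$\Big|\mathbb E\langle x_i,y_i\rangle+\tfrac12\mathbb E\langle\zeta,g_i\rangle\Big|\le C\big(\|e_i\|_2Y+\mathbb E|x_i||e'_i|+\mu Y\big).$$

The term $\mu Y$ comes from the product of the two noises. Since $\|y_i\|_4\le C(b+r)\le C(Y+r)$, we have $\mathbb E|x_i||e_i'|\le C(\mu Y+rY^2)$. This proves (11) with $\tau=\mu$.

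In an MSE network, $e=e'=0$ and $s_i(\theta)$ is uncorrelated with the noise difference in (13). The term $\mu Y$ then improves to $\mu rY$. □

We omit the time index from now on.

## 4. MAIN RESULTS

### 4.1. Equivalence with Denoising

We first need a measure of curvature at a given scale. Put $n=M+2$, and let $\kappa$ be the probability density proportional to $(1+|u|^2)^{-n}$. Let $f$ be convex, and let $\nabla f$ be a selection of subgradients with at most linear growth. Define

$$f_t(\theta)=\int f(\theta+tu)\kappa(u)\,du,\qquad q_t=\Delta f_t\ge0.$$

Integration by parts gives

$$q_t(\theta)=\frac{2n}t\int\frac{u\cdot(\nabla f(\theta+tu)-\nabla f(\theta))}{1+|u|^2}\,\kappa(u)\,du.\tag{14}$$

Write $\tilde f(v)=f(\theta+v)-f(\theta)-\nabla f(\theta)\cdot v\ge0$. Moving a distance $a$ from $v$ along $\nabla\tilde f(v)$ shows that

$$|\nabla\tilde f(v)|\le a^{-1}\max_{|v'|\le|v|+a}\tilde f(v').\tag{15}$$

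**Lemma 5.** *With $\alpha=1+|v|/t$,*

$$\alpha^{-2n}\nabla^2f_t(\theta)\le\nabla^2f_t(\theta+v)\le\alpha^{2n}\nabla^2f_t(\theta),\tag{16}$$

$$|\nabla f(\theta+v)-\nabla f(\theta)|\le C\alpha^{2n+1}\,t\,q_t(\theta).\tag{17}$$

*If $f\in\mathcal F$, then also*

$$q_t\le M,\qquad|\nabla f_t-\nabla f|^2\le Ct^2q_t.\tag{18}$$

*Proof.* The distributional Hessian of $f$ is positive semidefinite, and $\kappa(u-v/t)/\kappa(u)\in[\alpha^{-2n},\alpha^{2n}]$. This gives (16).

By Jensen's inequality, $\tilde f(v)$ is at most its average over the ball $B(v,t)$. Since $\tilde f(v')\le v'\cdot\nabla\tilde f(v')$, formula (14) gives $\tilde f(v)\le C\alpha^{2n+2}t^2q_t(\theta)$. Applying (15) with $a=|v|+t$ proves (17).

For $f\in\mathcal F$, the bound $q_t\le M$ is immediate. The Cauchy–Schwarz inequality gives

$$|\nabla f_t(\theta)-\nabla f(\theta)|^2\le C\int\frac{|\nabla\tilde f(tu)|^2}{1+|u|^2}\,\kappa(u)\,du.$$

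Co-coercivity gives $|\nabla\tilde f(tu)|^2\le tu\cdot\nabla\tilde f(tu)$, and (14) finishes the proof. □

The next lemma is the main estimate. Any gain requires curvature at scale $\sqrt\mu$, and any slope incurs a quadratic cost, even when the regularizer takes infinite values.

**Lemma 6 (Upper Bound).** *Let $R$ be admissible. Put $\rho=\sum_kp_k\rho_k$ and $f(w)=\min_u\{\rho(u)+|u-w|^2/2\}$, so that $f\in\mathcal F$. Then for all $\theta$,*

$$G_R(\theta)\le C\mu\,q_r(\theta)-c|\nabla f(\theta)|^2+C\tau^2.\tag{19}$$

*Proof.* Write $q=q_r(\theta)$ and $F=\nabla f(\theta)$. Recall that

$$\nabla f(u)=\nabla\rho(u-\nabla f(u)).\tag{20}$$

*Step 1: $|F|\le C(b+r)$.* In this step all iterates are fixed-point quantities. They satisfy

$$(I-\mathcal A)\phi=-\mu(g+\nabla\mathcal J(w)).$$

Applying $P$ gives $|\bar g|\le\Lambda b$, and hence $|\bar\psi-\theta|\le2b$. Monotonicity of $\partial R_0$ gives $\langle\phi^\perp,g\rangle\ge-\eta|\phi^\perp|$. Connectivity gives

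$$\langle\phi^\perp,(I-\mathcal A)\phi\rangle=\tfrac12\sum_{k,\ell}p_ka_{\ell k}|\phi_k-\phi_\ell|^2\ge c|\phi^\perp|^2.$$

It follows that $|\phi^\perp|$, and therefore $|\psi^\perp|$, is at most $C\mu(1+b)$.

Expand each $\rho_k$ at $\psi_k$, using convexity at $v$ and $1/\mu$-smoothness at $\bar\psi$. For every $v$ we obtain

$$\rho(v)\ge\rho(\bar\psi)+\bar g\cdot(v-\bar\psi)-C\mu(1+b)^2.$$

Take $v=\theta-F$. By (20), we also have $\rho(\bar\psi)\ge\rho(v)+F\cdot(\bar\psi-v)$. Adding the two inequalities gives

$$(F-\bar g)\cdot(F+\bar\psi-\theta)\le C\mu(1+b)^2,$$

which proves the claim.

*Step 2: large bias or large curvature.* By (7), $G_R\le C\mu-b^2/8$. Choose a constant $K$ such that $b\ge Kr$ implies $G_R\le-b^2/16$. In that case Step 1 gives (19).

If $b<Kr$, then $G_R+|F|^2\le C\mu$. This gives (19) whenever $q\ge q_0$, for any fixed $q_0>0$. We may therefore assume $b<Kr$ and $q<q_0$.

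Put $m=2n+1$ and $\ell=q^{-1/m}\in(1,\infty]$. By choosing $q_0$ small, we make $\ell$ larger than the constants below, none of which depends on $q_0$.

*Step 3: the force near $\theta$.* By (17) and Step 1, $|\nabla f|\le Cr$ on $B(\theta,4\ell r)$. For $w\in B(\theta,3\ell r)$, Brouwer's theorem gives $u\in B(w,Cr)$ with $u=w+\nabla f(u)$. Then $\nabla\rho(w)=\nabla f(u)$ by (20). Consequently,

$$|\nabla\rho(\theta+v)-F|\le C(1+|v|/r)^m\,rq\qquad(|v|\le3\ell r).$$

Since $0\le p_k\tilde\rho_k\le\tilde\rho$, inequality (15) transfers this bound to each agent:

$$|\nabla\rho_k(\theta+v)-\nabla\rho_k(\theta)|\le C(1+|v|/r)^m\,rq\qquad(|v|\le\ell r).\tag{21}$$

We have $|\psi_{k,\infty}-\theta|\le Cr$ and $|\psi_k-\theta|+|\zeta|\le C_1rS$. Thus $|\bar g_\infty-F|\le Crq$. On the event $C_1S\le\ell$, we also have $|g-g_\infty|\le CS^mrq$.

*Step 4: the force far from $\theta$.* Let $e$ be a unit vector along $g_k-g_{k,\infty}$. Apply monotonicity of $\nabla\rho_k$ to the points $\psi_k$ and $\psi_{k,\infty}+re$, and use (21) at the latter. This gives

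$$r|g_k-g_{k,\infty}|\le(g_k-g_{k,\infty})\cdot(\psi_k-\psi_{k,\infty})+Cr^2S.$$

By (8), $\mathbb E[S^{m+1}|g-g_\infty|]\le Cr$. The event $C_1S>\ell$ therefore contributes at most $C\ell^{-m}r=Crq$ to $\mathbb E[S|g-g_\infty|]$. Together with Step 3, this yields

$$\mathbb E[S|g-g_\infty|]\le Crq.$$

Since $\mathbb E\zeta=0$, we get $\mathbb E\langle\zeta,g\rangle\le C\mu q$. By (12), we get $|F|\le\Lambda Y+Crq$. Finally, (11) gives $G_R\le C\mu q-Y^2/2+C\tau^2$, which implies (19). □

**Lemma 7 (Achievability).** *There are constants $K\ge1$ and $\epsilon_0>0$ with the following property. Let $f\in\mathcal F$, $t=Kr$ and $0<\epsilon\le\epsilon_0$. Give all agents the regularizer with $\mathrm{prox}_{\mu R_k}=I-\mu\epsilon\nabla f_t$, which exists by Moreau's theorem. Then for all $\theta$,*

$$G_R(\theta)\ge c\epsilon\mu\,q_t(\theta)-C\epsilon^2|\nabla f_t(\theta)|^2-C\tau^2.\tag{22}$$

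*Proof.* Put $Q=\nabla^2f_t(\theta)$, $q=\mathrm{Tr}\,Q$ and $a=|\nabla f_t(\theta)|$. Define $g_k'=\epsilon\nabla f_t(\theta+\xi_k)$. By (16),

$$|\nabla f_t(\theta+v)-\nabla f_t(\theta)-Qv|\le Cq\,\frac{|v|^2}t\,(1+|v|/r)^{2n},$$

with $C$ independent of $K$. Using (9) and fixing $K$ large, we find

$$\mathbb E\langle\zeta,g'\rangle\ge\epsilon\mu\big(\mathrm{Tr}(\Omega Q)-Crq-Cq/K\big)\ge c\epsilon\mu q.$$

Also $\|g'\|_2\le\epsilon(a+Crq)$ and $\|g-g'\|_2\le\epsilon Y$. For small $\epsilon$, (12) then gives $Y\le C\epsilon(a+rq)$.

It remains to bound $|\mathbb E\langle\zeta,g-g'\rangle|$. If $a\ge r$, it is at most $Cr\epsilon Y\le C\epsilon^2(a^2+\mu q)$. If $a<r$, then $b\le Cr$ by (12), and (16) gives $|g-g'|\le C\epsilon qS^{2n}|\psi-\psi^0|$. In that case it is at most $C\epsilon qrY\le C\epsilon^2\mu q$. Substituting into (11) and decreasing $\epsilon_0$ proves (22). □

**Theorem 1 (Equivalence).** *There are constants $c_1,C_1,C>0$ such that:*

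*(a) for every admissible $R$ there is $f\in\mathcal F$ with $G_R(\theta)\le C_1D_f(\theta)+C\tau^2$ for all $\theta$;*

*(b) for every $f\in\mathcal F$ there is a common regularizer $R$ with $G_R(\theta)\ge c_1D_f(\theta)-C\tau^2$ for all $\theta$.*

*In particular, let $D^\star(\pi)=\sup_{f\in\mathcal F}\int D_f\,d\pi$. Uniformly over all priors,*

$$c_1D^\star(\pi)-C\tau^2\le G^\star(\pi)\le C_1D^\star(\pi)+C\tau^2.$$

*The analogous bounds hold for prior sets.*

*Proof.* Gaussian integration by parts turns the first term of $D_{\epsilon f_r}$ into $2\epsilon\mu\,\mathbb Eq_r(\theta+rz)$. For $f\in\mathcal F$ and small $\epsilon$, (16) and (18) therefore give

$$D_{\epsilon f_r}\ge c\epsilon\mu q_r-C\epsilon^2|\nabla f|^2.\tag{23}$$

Comparing with (19) and fixing $\epsilon$ small proves (a).

For $t=Kr$, relations (5), (17) and (18) give $D_f\le C\mu q_t-\frac14|\nabla f_t|^2$. Comparing with (22) and fixing $\epsilon$ small proves (b). □

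### 4.2. First-Order Gains

A *DC hypersurface* is a set that, after a rotation, is the graph $w_M=\Phi_1-\Phi_2$ of a difference of finite convex functions of $(w_1,\dots,w_{M-1})$. For $M=1$ it is a point. We use two published facts.

- The points at which a finite convex function on $\mathbb R^M$ is not differentiable are covered by countably many DC hypersurfaces [18].
- Suppose that convex functions $V_j$ converge pointwise to a finite function $V$ on an open convex set, that $w_j\to w$, and that $V$ is differentiable at $w$. Then every choice of subgradients of $V_j$ at $w_j$ converges to $\nabla V(w)$ [19, Thm. 24.5].

Let $U$ be the interior of the convex hull of the support of $\pi$.

**Lemma 8 (Compactness).** *Let $V_j$ be differentiable convex functions with $\sup_j\int|\nabla V_j|^2d\pi<\infty$. Their gradients are uniformly bounded on each compact subset of $U$. After adding constants, a subsequence converges locally uniformly on $U$ to a convex function.*

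*Proof.* Given a compact set in $U$, choose $\epsilon>0$ and finitely many support points $\theta_l$ whose convex hull contains its $2\epsilon$-neighborhood. Each ball $B(\theta_l,\epsilon)$ has positive mass, so it contains a point $\theta_l'$ with $|\nabla V_j(\theta_l')|\le C$. For $w$ in the compact set, monotonicity gives

$$\epsilon|\nabla V_j(w)|\le\max_l\nabla V_j(w)\cdot(\theta_l'-w)\le\max_l\nabla V_j(\theta_l')\cdot(\theta_l'-w)\le C.$$

The Arzelà–Ascoli theorem completes the proof. □

**Theorem 2 (Dichotomy).** *Let $\pi$ be any probability measure on $\mathbb R^M$.*

*(a) Suppose that some DC hypersurface has positive $\pi$-mass. Then there are a fixed Lipschitz convex function $V$ and a fixed $\delta>0$ such that $R_k=\delta\mu^{1/2}V$ achieves $\int G_R\,d\pi\ge c\mu$ for all small $\mu$.*

*(b) Otherwise, $G^\star(\pi)=o(\mu)$.*

*Proof.* (a) The function $\max\{w_M+\Phi_2,\Phi_1\}$ is convex and is non-differentiable on the hypersurface. Let $V$ be a Lipschitz convex function that agrees with it on a large ball. Then $V$ is non-differentiable on a set of positive mass.

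Fix $\theta$, and let $(\delta,\mu)\to(0,0)$ in any manner. By (12), $Y\le C\delta r$. By Lemma 3, the variables $(\phi_k-\theta)/r$ and $\zeta/r$ converge jointly in law to $X$ and $H^{-1}X$, where $X\sim\mathcal N(0,\Gamma)$.

The bounded vector $g_k/(\delta r)$ is a subgradient of $u\mapsto(V(\theta+ru)-V(\theta))/r$ at $(\phi_k-\theta)/r$. These functions converge to the directional derivative $\dot V$ of $V$ at $\theta$, which is almost surely differentiable at $X$. The second fact above, uniform integrability and (11) give

$$\frac{G_R(\theta)}{\delta\mu}\longrightarrow\beta(\theta)=\mathbb E\big[X^{\mathsf T}H^{-1}\nabla\dot V(X)\big].\tag{24}$$

By Gaussian integration by parts, $\beta(\theta)$ is the integral of the density of $X$ against the non-negative measure $\mathrm{Tr}(\Omega\nabla^2\dot V)$. It vanishes only when $\dot V$ is linear, that is, when $V$ is differentiable at $\theta$.

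The left side of (24) is bounded uniformly in $\theta$, so its $\pi$-integral tends to $\int\beta\,d\pi>0$. Because the limit is joint in $(\delta,\mu)$, any sufficiently small fixed $\delta$ works.

(b) The distance to a closed convex set is non-differentiable on the boundary of that set. Hence $\pi(U)=1$.

Suppose that $\int G_R\,d\pi\ge c\mu$ along a sequence $\mu\to0$ of admissible choices. By (19) and $q_r\le M$, the corresponding functions $f$ satisfy

$$\int q_r\,d\pi\ge c',\qquad\int|\nabla f|^2d\pi\le C\mu.$$

By Lemma 8, a subsequence of $f/r$ converges on $U$, up to constants, to a convex function $V$. Locally, $V$ extends to a finite convex function on $\mathbb R^M$, so it is differentiable $\pi$-almost everywhere.

At each point $\theta$ of differentiability, $(\nabla f(\theta+ru)-\nabla f(\theta))/r\to0$ for every $u$. This vector has norm at most $|u|$, so (14) gives $q_r(\theta)\to0$. Bounded convergence now contradicts $\int q_r\,d\pi\ge c'$. □

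Priors that give positive mass to sparse vectors, or to a $C^2$ submanifold of positive codimension, fall under (a). Every prior with a density falls under (b). Singularity alone is not enough: for $M=1$, case (a) holds exactly when $\pi$ has an atom.

The limit (24) also sharpens [1] for a common regularizer. If $R_k=\delta\mu^\nu V$ with $V$ Lipschitz and $\nu>1/2$, then

$$G_R(\theta)=\delta\mu^{\nu+1/2}\big(\beta(\theta)+o(1)\big).$$

Within the range $\nu\ge1/2$, only the endpoint can give a first-order gain.

### 4.3. The Exact Second-Order Gain

We now restrict attention to MSE networks. The matrices $H$, $\Omega$ and $Z$, and the law of $(\xi,\zeta)$, then do not depend on $\theta$. We identify a prior with its density and define

$$\mathcal E(V,\pi)=-\int\Big(\nabla\pi^{\mathsf T}\Omega\nabla V+\pi\,|H^{-1}\nabla V|^2\Big)d\theta.\tag{25}$$

**Lemma 9.** *Let $\pi_1\ge0$ belong to $W^{1,1}(\mathbb R^M)$. Suppose that*

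$$\nabla\rho_k=c_k+\mu\nabla V_k$$

*within a fixed distance of its support. Here the $V_k$ are convex and uniformly Lipschitz on $\mathbb R^M$, and the vectors $c_k$ are bounded with $\sum_kp_kc_k=0$. Both may depend on $\mu$. Put $\mathsf c=\mathrm{col}\{c_k\}$, $V=\sum_kp_kV_k$ and $v=HPZ\mathsf c/\mu$. Then $v$ is bounded, and*

$$\int G_R\,\pi_1\,d\theta\le\mu^2\,\mathcal E(V+v\cdot w,\pi_1)+o(\mu^2),$$

*with equality when $\mathsf c=0$.*

*Proof.* Lemma 1 gives $Z\mathsf c=O(\mu)$, so $v$ is bounded. Write $\nabla\mathcal V(w)=\mathrm{col}\{\nabla V_k(w_k)\}$, and fix $\theta$ in the support of $\pi_1$.

The noiseless map moves the point $\theta-Z\mathsf c$ by $O(\mu^2)$, so contraction gives $b\le C\mu$. By (7) with $m=12$ and the $1/\mu$-Lipschitz property of $\nabla\rho_k$,

$$g=\mathsf c+\mu\nabla\mathcal V(\psi)+O_{L^2}(\mu^2).\tag{26}$$

Let $o_{k,t}(\theta)=\sup_{|u|\le t}|\nabla V_k(\theta+u)-\nabla V_k(\theta)|$. By (17) and integration by parts, for every shift $a$,

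$$\int\pi_1(\theta)\,o_{k,t}(\theta+a)\,d\theta\le Ct\int\pi_1(\theta-a)\,\Delta(V_k)_t(\theta)\,d\theta\le Ct\|\nabla\pi_1\|_{L^1}.\tag{27}$$

*The term $Y^2$.* Put $\omega(\theta)=\|\nabla\mathcal V(\psi)-\nabla\mathcal V(\theta)\|_2\le C$. The noise terms in (13) are martingale differences of size $O(Y)$. Summing that recursion gives

$$\big\|y+Z\mathsf c+\mu Z\nabla\mathcal V(\theta)\big\|_2\le C(rY+\mu\omega+\mu^2).\tag{28}$$

Hence $Y\le C\mu$. Chebyshev's inequality and (27), with $t=\mu^{1/4}$, give $\int\omega^2\pi_1\to0$. Therefore

$$\int Y^2\pi_1=\int|Z\mathsf c+\mu H^{-1}\nabla V|^2\pi_1+o(\mu^2)\ge\mu^2\int|H^{-1}(v+\nabla V)|^2\pi_1+o(\mu^2).$$

The inequality comes from applying $P$, and it is an equality when $\mathsf c=0$.

*The term $\mathbb E\langle\zeta,g\rangle$.* By (26), it equals $\mu\,\mathbb E\langle\zeta,\nabla\mathcal V(\psi)\rangle+o(\mu^2)$. We replace $\psi$ by $\theta+\xi$, which differs from it by $O(\mu)$ in $L^2$.

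Split according to whether a block of this difference exceeds $t=\mu^{3/5}$. By (27) and Hölder's inequality, the replacement changes $\int\mathbb E\langle\zeta,\nabla\mathcal V(\psi)\rangle\pi_1$ by at most

$$Crt+C\|\zeta\|_4(\mu/t)^{3/2}=o(\mu).$$

After a change of variables, and since $\mathbb E\zeta=0$, the resulting integral is

$$\sum_kp_k\,\mathbb E\Big[\zeta_k\cdot\int\big(\pi_1(\theta-\xi_k)-\pi_1(\theta)\big)\nabla V_k(\theta)\,d\theta\Big].$$

Translation of $\pi_1$ is differentiable in $L^1$. By (9), the last expression is therefore $-\mu\int\nabla\pi_1^{\mathsf T}\Gamma H^{-1}\nabla V+o(\mu)$. The antisymmetric part of $\Gamma H^{-1}$ contributes nothing, because $\nabla V$ is curl-free. Substituting both terms into (11) proves the lemma. □

**Theorem 3 (Optimal Regularization).** *Consider an MSE network and a prior of finite Fisher information, meaning that $\sqrt\pi\in W^{1,2}(\mathbb R^M)$. Then*

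$$\lim_{\mu\to0}\frac{G^\star(\pi)}{\mu^2}=\sup_{V\ \text{convex, Lipschitz}}\mathcal E(V,\pi)\in(0,\infty).\tag{29}$$

*For each such $V$, the choice $R_k=\mu V$ has average gain $\mu^2\mathcal E(V,\pi)+o(\mu^2)$. Thus the exponent $\nu=1$ is optimal, and agent-specific regularizers give no advantage at this order.*

*Proof.* For $R_k=\mu V$, the functions $\rho_k/\mu$ are Moreau envelopes of $V$. Their gradients converge to $\nabla V$ boundedly and almost everywhere. Lemma 9 with $\mathsf c=0$ gives the stated gain, and hence the lower bound in (29).

The supremum is finite by the Cauchy–Schwarz inequality. It is positive because we may take $V=\epsilon\sqrt{1+|w|^2}$ with $\epsilon$ small.

*Step 1: a global bound.* For any admissible $R$, (18) and (19) give

$$G_R+c|\nabla f|^2\le C\mu\Delta f_r-c|\nabla f_r|^2+C\mu^3.$$

Multiply by $\chi^2$, integrate by parts and complete the square. This yields

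$$\int\big(G_R+c|\nabla f|^2\big)\chi^2\le C\mu^2\int|\nabla\chi|^2+C\mu^3\int\chi^2\tag{30}$$

for compactly supported $\chi\in W^{1,2}$. Since $G_R+c|\nabla f|^2$ is bounded above, cutoffs and monotone convergence extend (30) to all of $W^{1,2}$.

*Step 2: compactness.* Take a sequence of admissible $R$ with non-negative average gain that attains the upper limit in (29). With $\chi=\sqrt\pi$, (30) gives $\int|\nabla f|^2\pi\le C\mu^2$. By Lemma 8, along a subsequence $f/\mu$ converges on $U$, up to constants, to a convex function $V_\infty$. Fatou's lemma gives $\nabla V_\infty\in L^2(\pi)$.

On compact subsets of $U$, the Brouwer argument of Lemma 6 gives $\nabla\rho(w)=\nabla f(u)$ with $|u-w|\le C\mu$. Hence $\nabla\rho/\mu$ is locally bounded and converges almost everywhere to $\nabla V_\infty$.

Fix $w_0\in U$ and put $c_k=\nabla\rho_k(w_0)-\nabla\rho(w_0)$. Adding an $\eta$-Lipschitz function to $R_0$ moves $\mathrm{prox}_{\mu R_0}$ by at most $\mu\eta$, so $|c_k|\le2\eta$. Apply (15) and $0\le p_k\tilde\rho_k\le\tilde\rho$ with base point $w_0$. This shows that $V_k=(\rho_k-c_k\cdot w)/\mu$ has uniformly bounded gradients on compact subsets of $U$.

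Extend each $V_k$ from such a set by the supremum of its tangent planes. Lemma 9 then applies to every $\pi_1$ compactly supported in $U$. Along a further subsequence $v$ converges, and we absorb the limiting linear term into $V_\infty$. We obtain

$$\limsup\mu^{-2}\int G_R\,\pi_1\le\mathcal E(V_\infty,\pi_1).\tag{31}$$

*Step 3: the boundary and infinity.* Let $d(\theta)$ be the distance from $\theta$ to the complement of $U$, with $d=\infty$ if $U=\mathbb R^M$. Since $U$ is convex and $\sqrt\pi$ vanishes almost everywhere outside it, $\sqrt\pi\in W_0^{1,2}(U)$. Hardy's inequality for convex domains [20] states that $\int_U\pi/d^2\le4\int|\nabla\sqrt\pi|^2$. Consequently,

$$\chi_j=\sqrt\pi\,\min\big\{1,\ (2-jd)_++(|\theta|/j-1)_+\big\}$$

tends to zero in $W^{1,2}$.

The function $\pi_1=\pi-\chi_j^2$ is non-negative and compactly supported in $U$. Applying (31) to $\pi_1$ and (30) to $\chi_j$ gives

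$$\limsup\mu^{-2}\int G_R\,\pi\le\mathcal E(V_\infty,\pi-\chi_j^2)+C\int|\nabla\chi_j|^2.$$

Since $\nabla V_\infty\in L^2(\pi)$, the right side tends to $\mathcal E(V_\infty,\pi)$ as $j\to\infty$.

Finally, truncate $V_\infty$ by taking the supremum of its affine minorants of slope at most $L$. The gradient is unchanged almost everywhere on $\{|\nabla V_\infty|\le L\}$ and has norm at most $L$ elsewhere. As $L\to\infty$ it converges to $\nabla V_\infty$ in $L^2(\pi)$. Hence $\mathcal E(V_\infty,\pi)$ is at most the supremum in (29). □

## 5. WORKED EXAMPLES

Consider an MSE network with white regressors and independent agents. Then $H=hI$ and $\Gamma=\gamma I$, and the unregularized error has variance $\mu\gamma+o(\mu)$ per coordinate.

**Corollary 1 (Smooth Priors).** *Let $I(\pi)=4\int|\nabla\sqrt\pi|^2<\infty$. Then*

$$G^\star(\pi)\le\tfrac14(\mu\gamma)^2I(\pi)+o(\mu^2).$$

*If $\pi$ is log-concave, equality holds, and the constant is approached by the Lipschitz truncations of*

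$$R_k=-\tfrac12h\mu\gamma\log\pi.$$

*Proof.* Here $\Omega=(\gamma/h)I$. Completing the square in (25) gives

$$\mathcal E(V,\pi)=\tfrac14\gamma^2I(\pi)-h^{-2}\int\pi\,\big|\nabla V+\tfrac12h\gamma\nabla\log\pi\big|^2.$$

Now apply Theorem 3. □

If the unregularized iterate were treated as an $\mathcal N(\theta,\mu\gamma I)$ observation, the maximum-a-posteriori rule would suggest $-h\mu\gamma\log\pi$. This is twice the optimal weight, and it gives $\mathcal E=0$.

**Corollary 2 (A Known Region).** *Let $\mathcal K$ be a convex body, and let $\lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$ on its interior. Then*

$$G^\star(\mathcal K)=(\mu\gamma)^2\lambda_1+o(\mu^2).$$

*Proof.* The square of the normalized first eigenfunction is a prior on $\mathcal K$ with Fisher information $4\lambda_1$. Corollary 1 gives the upper bound.

For the lower bound, dilate $\mathcal K$ by $1+\epsilon$ about an interior point. The first eigenfunction $\chi$ of the dilated body is log-concave [21]. Take $V=-h\gamma\log\chi$ near $\mathcal K$, extend it to a Lipschitz convex function, and put $R_k=\mu V$. Uniformly on $\mathcal K$, Taylor expansion gives

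$$g_k=\mu\nabla V(\theta)+\mu\nabla^2V(\theta)\xi_k+O_{L^2}(\mu^2).$$

By (9), (11) and (28), again uniformly on $\mathcal K$,

$$\frac{G_R(\theta)}{\mu^2}\longrightarrow\frac\gamma h\Delta V-\frac{|\nabla V|^2}{h^2}=-\gamma^2\frac{\Delta\chi}\chi=\frac{\gamma^2\lambda_1}{(1+\epsilon)^2}.$$

Letting $\epsilon\to0$ completes the proof. □

Projection onto $\mathcal K$ is the customary way to use such information. At an interior point it has $\|g\|_2=O(\mu^2)$ by (26), and so it gains only $o(\mu^2)$ there.

The last example shows that the orders between $\mu$ and $\mu^2$ also occur.

**Corollary 3 (Sets on the Line).** *Let $M=1$, let $\mathcal K$ be non-empty and compact, and let $n_\mu$ be the largest number of $\sqrt\mu$-separated points in $\mathcal K$. Then $G^\star(\mathcal K)\asymp\mu/n_\mu^2$.*

*Proof.* Let $\{\theta_j\}$ be such a family of points. Since $n_\mu\le C/r$, the term $\tau^2=\mu^3$ is negligible.

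Suppose that $\inf_{\mathcal K}G_R\ge a^2+C\tau^2$ with $a>0$, and put $u=f_r'$. By (18) and (19), $a^2+u^2\le C\mu u'$ at each $\theta_j$. By (16), this persists with a larger constant on the disjoint intervals of length $r$ centered at the $\theta_j$. Hence

$$\frac4a\ge\int_{\mathbb R}\frac{u'}{a^2+u^2}\ge\frac{c\,n_\mu}r,$$

so $a^2\le C\mu/n_\mu^2$.

Conversely, let $f'$ be the average over $j$ of $w-\theta_j$ clipped to $[-r,r]$. Then $f\in\mathcal F$ and $|f'|\le r$, and $q_t\ge c/n_\mu$ on $\mathcal K$ for $t=Kr$. Apply Lemma 7 with $\epsilon=c'/n_\mu$ and $c'$ small. □

For a self-similar Cantor set of dimension $d$, the optimal gain therefore has order $\mu^{1+d}$. It is attained with subgradients of size $\mu^\nu$, where $\nu=(1+d)/2$.

The constants in Theorem 1 depend on the dimension and on the network. Non-convex regularizers, and hard constraints that differ between agents, lie outside the class treated here.
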